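# Efficient semiparametric Bayesian inference about a location parameter by adding irrelevant covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the posterior distribution of the centre θ of an unknown symmetric density. Schwartz's Kullback-Leibler condition is the usual criterion for consistency. We show that it yields the efficient Bernstein-von Mises theorem once the model is enlarged by covariates made of random signs. Their coefficients receive flat priors, and their number is chosen from the data by an explicit rule. The result holds for every prior on symmetric densities, Polya trees included, at every symmetric density in its Kullback-Leibler support that has finite Fisher information.

The proof rests on an exact identity for nested linear models. In regression with a flat prior and independent identically distributed standardized subgaussian design entries, Kullback-Leibler support and finite information give a Bernstein-von Mises theorem for each coefficient in all but $o(n)$ of the dimensions $p\le\bar\kappa n$, for any $\bar\kappa<1$. The limit is the same as when the error density is known. Exceptional dimensions cannot be avoided: along any prescribed sequence $p_n=o(n)$, the conclusion fails for some prior satisfying Schwartz's condition.

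*AMS subject classification:* Primary 62G20, 62F15; secondary 62J05.

*Key words:* Adaptation, Bernstein-von Mises theorem, high-dimensional regression, Kullback-Leibler support, location parameter, Polya tree.

## 1. Introduction

Diaconis and Freedman (1986a, b) found that in the model $Y_i=\theta+\epsilon_i$, with errors from an unknown symmetric distribution, a symmetrized Dirichlet prior can make the posterior of θ inconsistent. Ghosal, Ghosh and Ramamoorthi (1999) recovered consistency for a large class of true error densities $f_0$ by using a Polya tree prior Π. The central ingredient is the condition of Schwartz (1965),

$$\Pi\{f:K(f_0,f)<\delta\}>0\quad\text{for all }\delta>0,\tag{1.1}$$

where $K(f_0,f)=\int f_0\log(f_0/f)$.

Much more than consistency is possible in this problem. As Stein (1956) anticipated and Stone (1975) proved, θ can be estimated asymptotically as well as if $f_0$ were known, provided the Fisher information $I$ of $f_0$ is finite. The Bayesian counterpart is a Bernstein-von Mises theorem with variance $1/(nI)$.

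Existing theorems of this kind ask for far more than (1.1). General approaches are given by Bickel and Kleijn (2012), Castillo (2012), Castillo and Rousseau (2015) and Rosa (2026). The result closest to our problem is that of Chae, Kim and Kleijn (2019), extended to sparse regression by Chae, Lin and Dunson (2019). It requires a prior on differentiable densities, prior mass and entropy bounds, and uniform control of the score functions. A Polya tree density jumps at the partition points and has no score function.

We show that (1.1) suffices if the model is made larger. Generate random signs $s_{ij}$ and fit

$$Y_i=\theta+\sum_{j=2}^p\beta_js_{ij}+\epsilon_i,\tag{1.2}$$

with a flat prior on $(\theta,\beta_2,\dots,\beta_p)$, although the true $\beta_j$ are known to be zero. Theorem 5.2 says the following.

*Let Π be any prior on symmetric densities, and choose $p$ by the rule (5.2). If $f_0$ is symmetric, satisfies (1.1) and has finite Fisher information $I$, then the posterior of θ in (1.2) is asymptotically normal in total variation, centred at an efficient estimator, with variance $1/(nI)$.*

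The rule does not involve $f_0$. There is no condition on contraction rates, entropy or moments, and the densities charged by Π need not be smooth. If $p$ is instead drawn uniformly from $1,\dots,\lfloor n/2\rfloor$, credible intervals have asymptotically exact coverage even when $I=\infty$ (Theorem 5.1).

The main tool is Theorem 2.1. In a linear model, measure the cost of not knowing $f_0$ by the divergence between the posteriors of the last coefficient with $f_0$ known and unknown. Summed over $n$ nested models, these costs equal a single Kullback-Leibler number, which is $o(n)$ under (1.1). The cost is therefore negligible in most dimensions. In (1.2), symmetry of the errors makes θ exchangeable with the irrelevant coefficients, so the conclusion applies to θ.

It remains to find the posterior when $f_0$ is known. Ghosal (1999) treated smooth errors with $p$ growing slowly. For $p$ proportional to $n$ and a specified likelihood, Barbier et al. (2019) computed Bayes risks, and Sáenz and Sur (2026) obtained posterior marginals under concavity and smoothness assumptions. Section 3 assumes only $I<\infty$ of the errors. Combined with Theorem 2.1, it gives Theorem 4.1, a semiparametric Bernstein-von Mises theorem for subgaussian random designs in most dimensions proportional to $n$. We know of no earlier result of this kind with a nonparametric prior on the errors and no sparsity.

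All limits are for a fixed $f_0$, and probabilities include the random signs. We make no efficiency claim for the unenlarged model. Theorem 4.2 shows that (1.1) does not give the Bernstein-von Mises theorem there.

## 2. Posteriors in nested linear models

Let $x_1,\dots,x_n$ be a basis of $\mathbb R^n$. Write $X_p=(x_1,\dots,x_p)$ and let $V_p$ be its column space. The $p$th model is $Y=X_p\beta+\epsilon$, where the $\epsilon_i$ are independent with density $f$. The prior is Lebesgue measure for β and Π for $f$. Symmetry is not needed until Section 5. Put

$$q(y)=\int\prod_{i=1}^nf(y_i)\,d\Pi(f),\qquad q^*(y)=\prod_{i=1}^nf_0(y_i),\qquad R_n=K(q^*,q).$$

Restricting the integral to a Kullback-Leibler neighbourhood and applying Jensen's inequality gives the familiar bound (Barron, 1998)

$$R_n\le n\delta-\log\Pi\{f:K(f_0,f)<\delta\}.$$

Thus (1.1) implies $R_n=o(n)$.

Let $q_p(y)=\int q(y-X_pb)\,db$, with $q_0=q$. Denote by $\pi_{p,j}$ the posterior density of $\beta_j$ in the $p$th model, so that

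$$\pi_{p,p}(t)=q_{p-1}(Y-tx_p)/q_p(Y).$$

Replacing $q$ by $q^*$ defines $q_p^*$ and the *oracle posterior*, with marginals $\pi^*_{p,j}$. Adding $X_pb$ to $Y$ translates both posteriors by $b$. In all proofs we therefore take the true coefficients to be zero, so that $Y=\epsilon$. Expectations are under $f_0$.

**Theorem 2.1.** *If $R_n<\infty$, the posteriors are almost surely proper, and the numbers $D_p=\mathsf E K(\pi^*_{p,p},\pi_{p,p})$ satisfy*

$$\sum_{p=1}^nD_p=R_n.\tag{2.1}$$

**Remark 2.1.** Barron (1998) decomposes $R_n$ over sample sizes to bound average prediction risk. Here the same chain rule is applied over dimensions.

*Proof.* Let $Z=X_n^{-1}\epsilon$. If ε has density $q$, the density of $(Z_{p+1},\dots,Z_n)$ at its observed value is $|\det X_n|\,q_p(\epsilon)$. This is almost surely positive and finite under $q$, and hence under $q^*\ll q$.

It follows that $\pi_{p,p}(t)$ is the conditional density under $q$ of $Z_p$ given $Z_{p+1},\dots,Z_n$, evaluated at $Z_p-t$. The same holds for $\pi^*_{p,p}$ and $q^*$. Divergence is unchanged by invertible transformations, so (2.1) is the chain rule for the two laws of $Z$. □

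These coordinates also give a classical property of the oracle (Pitman, 1939). Given ε modulo $V_p$, the law of ε is that of $Y-X_p\beta$ with β drawn from the oracle posterior. Consequently, if $w$ is bounded and $w(y+X_pb,t+b_j)=w(y,t)$ for all $b$, then

$$\mathsf E\,w(Y,0)=\mathsf E\int w(Y,t)\,\pi^*_{p,j}(t)\,dt.\tag{2.2}$$

Write $d_{TV}$ for total variation distance, with values in $[0,1]$.

**Corollary 2.1.** *If $R_n<\infty$, the coverage of an equal-tailed credible interval for $\beta_p$ in the $p$th model differs from its nominal level by at most $(D_p/2)^{1/2}$.*

*Proof.* By (2.2), the coverage is the expected oracle probability of the interval. Pinsker's and Jensen's inequalities give $\mathsf E\,d_{TV}(\pi^*_{p,p},\pi_{p,p})\le(D_p/2)^{1/2}$. □

## 3. Known error density

In this section and the next we assume the following.

**(A)** The entries of $X=X_n$ are independent, have a fixed subgaussian law with mean 0 and variance 1, and are independent of ε. Also $p=p_n\le\bar\kappa n$ for a fixed $\bar\kappa<1$.

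**(B)** The density $f_0$ is absolutely continuous and $I=I(f_0)=\int f_0'^2/f_0<\infty$.

By (A.1) of the appendix, $X_p$ has full rank with probability tending to one. We ignore the complementary event in limit statements.

Let $\psi=-f_0'/f_0$, set to zero where $f_0=0$, and let $\Psi=(\psi(\epsilon_i))_{i\le n}$. Let $\mathcal G_p$ be the σ-field generated by $X$ and by ε modulo $V_p$. Define

$$M_p=\mathsf E(\Psi\mid\mathcal G_p),\qquad J_p=\|M_p\|^2/n,\qquad \bar J_{n,p}=\mathsf EJ_p.$$

The vector $M_p$ depends on $X$ only through $X_p$. Since the σ-fields decrease with $p$,

$$n^{-1}\mathsf E\|M_r-M_p\|^2=\bar J_{n,r}-\bar J_{n,p}\quad(r\le p),\qquad\bar J_{n,0}=I.\tag{3.1}$$

For $\eta>0$, fix a bounded Lipschitz function $\psi_\eta$ with $\int(\psi-\psi_\eta)^2f_0<\eta^2$, and write $\Psi_\eta(y)=(\psi_\eta(y_i))_{i\le n}$.

We need two lemmas, both proved in the appendix. The second is a version of the projection theorem of Diaconis and Freedman (1984).

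**Lemma 3.1.** *There are an estimator $T$ with $T(Y+X_pb)=T(Y)+b$, a constant $C$, and events $A_n$ of probability tending to one on which $\|X_p\|\le C\sqrt n$, such that*

$$\mathsf E[T_j(\epsilon)^41_{A_n}]\le Cn^{-2},\qquad j\le p.$$

**Lemma 3.2.** *For each $n$, let $\xi,\tilde\xi\in\mathbb R^N$ be conditionally independent and identically distributed given a σ-field $\mathcal H$. Let $v\ge0$ be $\mathcal H$-measurable and $O_P(1)$. Suppose that $\|\xi\|^2-v$, $\xi\cdot\tilde\xi$ and $\max_i|\xi_i|$ are $o_P(1)$. Let $x$ be an independent $N\times d$ matrix with entries as in (A), where $d$ is fixed. Then the conditional law of $x^T\xi$ given $(\mathcal H,x)$ is at bounded Lipschitz distance $o_P(1)$ from $N(0,v\,\mathrm{Id})$.*

**Theorem 3.1.** *Assume (A) and (B). Fix $d\ge1$, put $r=p-d\ge0$, and suppose that*

$$\bar J_{n,r}-\bar J_{n,p}\to0.\tag{3.2}$$

*Let $x=(x_{r+1},\dots,x_p)$ and $\bar\Delta=x^TM_r/\sqrt n$. Then $J_p$ and $1/J_p$ are $O_P(1)$, and $\bar\Delta/\sqrt{J_p}$ converges in law to $N(0,\mathrm{Id})$. With $\beta_0$ the true value, the oracle posterior of $(\sqrt n(\beta_j-\beta_{0j}))_{r<j\le p}$ is at total variation distance $o_P(1)$ from*

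$$N(\bar\Delta/J_p,\ J_p^{-1}\mathrm{Id}).$$

**Remark 3.1.** By (3.1), the difference in (3.2) exceeds η for at most $dI/\eta$ values of $p$. The idea that a bounded total of information forces weak posterior correlations appears in Montanari (2008). Removing a column or a row is the method of El Karoui et al. (2013) and Sáenz and Sur (2026).

*Proof.* Write $M=M_r$, $J=J_r$ and $\langle\cdot\rangle=\mathsf E(\cdot\mid\mathcal G_r)$. We have $\mathsf EJ\le I$, and $J-J_p=o_P(1)$ by (3.1) and (3.2). We may therefore work with $J$.

For $t\in\mathbb R^d$, put $h=xt/\sqrt n$ and $L(t)=q^*(\epsilon-h)/q^*(\epsilon)$. Under (A) and (B), regression on $d$ covariates is differentiable in quadratic mean. Local asymptotic normality (van der Vaart, 1998, Theorem 7.2) gives

$$\log L(t)=t\cdot\Delta-I|t|^2/2+o_P(1),\qquad\Delta=x^T\Psi/\sqrt n\Rightarrow N(0,I\,\mathrm{Id}).\tag{3.3}$$

By Le Cam's first lemma, the law of $(X,\epsilon+h)$ is contiguous to that of $(X,\epsilon)$. Moreover, $L(t)$ is uniformly integrable and $\mathsf EL(t)\to1$.

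*Step 1.* Let $\Gamma=\operatorname{Cov}(\Psi\mid\mathcal G_r)$. We show that its Frobenius norm satisfies

$$\mathsf E\|\Gamma\|_F=o(n).\tag{3.4}$$

Put $\xi=(\Psi-M)/\sqrt n$ and regard all quantities as functions of ε for given $X$. We first claim that

$$\|\xi(\epsilon+h)-\xi(\epsilon)\|=o_P(1).\tag{3.5}$$

The inequality $\|\Psi-\Psi_\eta\|\le\eta\sqrt n$ holds with probability tending to one at ε, and by contiguity at $\epsilon+h$. Also $\|\Psi_\eta(\epsilon+h)-\Psi_\eta(\epsilon)\|=O_P(1)$. As η is arbitrary, this deals with Ψ. Likewise $\|M-M_p\|=o_P(\sqrt n)$ at both points, while $M_p(\epsilon+h)=M_p(\epsilon)$ because $h\in V_p$. This proves (3.5).

Let $a$ be any $\mathcal G_r$-measurable unit vector and put $W=a\cdot\xi$. The norm $\|\xi\|$ is at most $(\|\Psi\|+\langle\|\Psi\|\rangle)/\sqrt n$, which converges in $L^2$ to $2\sqrt I$. Let τ denote truncation at $\pm3\sqrt I$. A change of measure, followed by (3.5), gives

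$$\begin{aligned}\mathsf E[\tau(W)L(t)]&=\mathsf E\,\tau(W(\epsilon+h))+o(1)\\&=\mathsf E\,\tau\big(a(\epsilon+h)\cdot\xi(\epsilon)\big)+o(1)\\&=\mathsf E[a(\epsilon+h)\cdot\xi(\epsilon)]+o(1).\end{aligned}$$

The last expectation is zero, since $a(\epsilon+h)$ is $\mathcal G_r$-measurable and $\langle\xi\rangle=0$.

Every weak limit $(W_\infty,\Delta_\infty)$ of $(W,\Delta)$ thus has $W_\infty$ bounded and $\mathsf E[W_\infty e^{t\cdot\Delta_\infty}]=0$ for all $t$. Differentiation gives $\mathsf E[W_\infty\Delta_\infty]=0$. As $W^2$ is uniformly integrable and $\mathsf E|\Delta|^2=dI$, we obtain

$$n^{-1}\mathsf E[a^T\Gamma x_{r+1}]=\mathsf E[W\Delta_1]\to0.$$

Taking $a$ parallel to $\Gamma x_{r+1}$ yields $\mathsf E\|\Gamma x_{r+1}\|=o(n)$.

The column $x_{r+1}$ is independent of Γ. Given Γ, the second moment of $\|\Gamma x_{r+1}\|$ is $\|\Gamma\|_F^2$, and its fourth moment is at most a constant times $\|\Gamma\|_F^4$. By Hölder's inequality, its first moment is at least a positive constant times $\|\Gamma\|_F$. This proves (3.4).

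*Step 2.* Let $\tilde\xi$ be a conditionally independent copy of ξ given $\mathcal G_r$. Then

$$\langle(\xi\cdot\tilde\xi)^2\rangle=\|\Gamma\|_F^2/n^2,\qquad\langle(M\cdot\xi)^2\rangle/n\le J\|\Gamma\|_F/n.$$

Hence $\xi\cdot\tilde\xi=o_P(1)$ and

$$\|\xi\|^2=\|\Psi\|^2/n-J-2M\cdot\xi/\sqrt n=I-J+o_P(1).$$

Since $I<\infty$, we have $\mathsf E\max_i|\Psi_i|=o(\sqrt n)$. The same holds for $M$ by Jensen's inequality.

Apply Lemma 3.2, with $\mathcal H$ generated by $X_r$ and ε modulo $V_r$. The law of $\Delta=\bar\Delta+x^T\xi$ given $\mathcal G_r$ is then close to $N(\bar\Delta,(I-J)^+\mathrm{Id})$. Use this in (3.3) with $L(t)$ truncated at a constant. The truncation can be removed because $L(t)$ is uniformly integrable and $\bar\Delta$ is tight. The result is

$$\langle L(t)\rangle=\Lambda(t)+o_P(1),\qquad\Lambda(t)=\exp(t\cdot\bar\Delta-J|t|^2/2).\tag{3.6}$$

*Step 3.* The oracle posterior density in the theorem is proportional to $\bar L(t)=q_r^*(\epsilon-h)/q_r^*(\epsilon)$. The quantity $\langle L(t)\rangle$ is the same ratio with the integral in the numerator restricted to $\{b:q^*(\epsilon-X_rb)>0\}$. Thus $\bar L(t)\ge\langle L(t)\rangle$. As $\mathsf E\bar L(t)\le1$, their difference tends to zero in $L^1$.

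On $\{|\bar\Delta|\le B\}$ we have $\Lambda(t)\le e^{B|t|}$. By (3.6) and uniform integrability, the expectation of $|\bar L(t)-\Lambda(t)|$ on this event tends to zero. It is at most $1+e^{B|t|}$. Dominated convergence and tightness of $\bar\Delta$ now give

$$\int_{|t|\le H}|\bar L(t)-\Lambda(t)|\,dt=o_P(1)\quad\text{for every }H.\tag{3.7}$$

By (2.2), the expected oracle probability of $\{\sqrt n|\beta_j-T_j|>H\}$ equals $P(\sqrt n|T_j|>H)$. Lemma 3.1 therefore shows that the expected oracle mass of $\{|t|>H\}$ tends to zero as $n\to\infty$ and then $H\to\infty$.

This tightness forces $1/J=O_P(1)$. Otherwise, along a subsequence, $J$ would tend to zero on events of probability bounded away from zero. The integral of $e^{t\cdot\bar\Delta}$ over $|t|\le2H$ is at least twice its integral over $|t|\le H$. On those events, (3.7) would leave oracle mass at most $1/2+o_P(1)$ in every fixed ball, a contradiction.

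The laws $N(\bar\Delta/J,J^{-1}\mathrm{Id})$ are now tight as well, so (3.7) gives convergence in total variation. Finally, $\bar\Delta/\sqrt J=x^TM/\|M\|$ is asymptotically standard normal by the Lindeberg theorem, applied conditionally on $M$. □

**Corollary 3.1.** *Assume (A), (B) and $p=o(n)$. Then $J_p\to I$ in probability, and the oracle posterior of $\sqrt n(\beta_1-\beta_{01})$ is at total variation distance $o_P(1)$ from $N(x_1\cdot\Psi/(I\sqrt n),1/I)$.*

*Proof.* Lemma 3.1 gives $\|X_pT\|^2=O_P(p)=o_P(n)$. The vector $\Psi_\eta(\epsilon-X_pT)$ is $\mathcal G_p$-measurable, and $\psi_\eta$ is bounded and Lipschitz. Hence

$$\mathsf E\|\Psi-M_p\|^2\le\mathsf E\|\Psi-\Psi_\eta(\epsilon-X_pT)\|^2\le2n\eta^2+o(n).$$

Thus $\bar J_{n,p}\to I$, $J_p\to I$ in probability, and (3.2) holds with $d=1$. Also $\mathsf E(\Delta-\bar\Delta)^2=I-\bar J_{n,p-1}\to0$. Apply Theorem 3.1 and interchange columns 1 and $p$. □

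The next theorem identifies $J_p$ in proportional dimensions. It is not used in Section 5.

**Theorem 3.2.** *Assume (A), (B), $p/n\to\kappa>0$ and $\bar J_{n-1,p-2}-\bar J_{n-1,p+1}\to0$. Then the distance from $J_p$ to the set of roots $u\in(0,I]$ of*

$$u=I\big(f_0*N(0,\kappa/u)\big)\tag{3.8}$$

*tends to zero in probability.*

*Proof.* Discard the columns after the $p$th. Let $\mathcal G',\Psi',M',J'$ be the analogues of $\mathcal G_p,\Psi,M_p,J_p$ for the first $n-1$ rows, and put $\Gamma'=\operatorname{Cov}(\Psi'\mid\mathcal G')$. By (3.4) with $r=p$, we have $\|\Gamma'\|_F=o_P(n)$.

Let $\hat b$ be the vector of smallest coordinatewise oracle medians based on these rows, and put $\xi=-\hat b$. The law of ξ given $\mathcal G'$ is the oracle posterior of $\beta-\hat b$. Apply Theorem 3.1 with $d=2$ and use exchangeability of the columns. We find that $1/J'=O_P(1)$ and that, for $j\ne k$, the conditional law of $\sqrt n(\xi_j,\xi_k)$ is at expected total variation distance $o(1)$ from $N(0,\mathrm{Id}/J')$.

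Take $T$ and the event $A$ from Lemma 3.1 for these rows. The $\mathcal G'$-measurable variable $T_j-\hat b_j$ is a conditional median of $T_j$. On the event $\{P(A\mid\mathcal G')\ge3/4\}$, whose probability tends to one,

$$(T_j-\hat b_j)^4\le4\,\mathsf E(T_j^41_A\mid\mathcal G').$$

Therefore $p^{-1}\sum_j(\sqrt n\xi_j)^4=O_P(1)$.

Let $\tilde\xi$ be a conditionally independent copy of ξ. By pairwise asymptotic independence and Chebyshev's inequality, the average over $j$ of a bounded function of $(\sqrt n\xi_j,\sqrt n\tilde\xi_j)$ differs from its normal expectation by $o_P(1)$. The fourth moment bound extends this to quadratic functions. Thus

$$\|\xi\|^2=\kappa/J'+o_P(1),\qquad\xi\cdot\tilde\xi=o_P(1),\qquad\max_j|\xi_j|=o_P(1).$$

Let $z$ be the last row of $X_p$. By Lemma 3.2, the law ν of $z\cdot\xi$ given $(\mathcal G',z)$ is close to $N(0,\kappa/J')$.

Now $\mathcal G_p$ is generated by $\mathcal G'$, $z$ and the prediction error $U=\epsilon_n+z\cdot\xi$, whose conditional density is $f_0*\nu$. The last coordinate of $M_p$ is therefore $M_{p,n}=-(f_0'*\nu)(U)/(f_0*\nu)(U)$, and

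$$\mathsf E(M_{p,n}^2\mid\mathcal G',z)=I(f_0*\nu).\tag{3.9}$$

The map $\nu\mapsto I(f_0*\nu)$ is weakly continuous. Indeed, its square root differs by at most η from that of $\int((\psi_\eta f_0)*\nu)^2/(f_0*\nu)$. In this integral both convolutions are $L^1$-continuous in ν, and $a^2/b$ is Lipschitz on $|a|\le\|\psi_\eta\|_\infty b$. So (3.9) equals $\Phi(J')+o_P(1)$, where $\Phi(u)$ is the right side of (3.8).

We next compare $J_p$ with $J'$. Conditioning on $U=u$ reweights the law of $\Psi'$ by $f_0(u-z\cdot\xi)/(f_0*\nu)(u)$. By the Cauchy-Schwarz inequality, the squared distance from $M'$ to the first $n-1$ coordinates of $M_p$ is at most

$$\|\Gamma'\|_F\,\|f_0\|_\infty/(f_0*\nu)(U).$$

This is $o_P(n)$, because $f_0$ is bounded, $U$ is tight, and $P\{(f_0*\nu)(U)<\eta,\ |U|\le H\}\le2H\eta$. Hence $J_p-J'=o_P(1)$.

The rows are exchangeable and $M_{p,n}^2$ is uniformly integrable. For bounded Lipschitz $w$, it follows that

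$$\mathsf E[w(J_p)J_p]=\mathsf E[w(J_p)M_{p,n}^2]=\mathsf E[w(J')\Phi(J')]+o(1).$$

Every weak limit $J_\infty$ of $J_p$ is positive and satisfies $\mathsf E[w(J_\infty)(J_\infty-\Phi(J_\infty))]=0$ for all such $w$. Thus $J_\infty=\Phi(J_\infty)\le I$ almost surely. □

## 4. Regression problem

We return to an unknown error density with prior Π.

**Theorem 4.1.** *Assume (A), (B) and (1.1). There are nonrandom sets $G_n$, containing all but $o(n)$ of the positive integers up to $\bar\kappa n$, such that the following hold whenever $p=p_n\in G_n$.*

*(i) If $\hat\beta_1$ is the posterior median of $\beta_1$, then*

$$d_{TV}\big(\pi_{p,1},N(\hat\beta_1,1/(nJ_p))\big)\to0\ \text{in probability},\qquad\sqrt{nJ_p}\,(\hat\beta_1-\beta_{01})\Rightarrow N(0,1).$$

*Moreover, $d_{TV}(\pi_{p,1},\pi^*_{p,1})\to0$ in probability, and $J_p$ and $1/J_p$ are $O_P(1)$.*

*(ii) If $p/n\to\kappa\ge0$, the distance from $J_p$ to the set of roots of (3.8) tends to zero in probability.*

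**Remark 4.1.** By exchangeability, (i) holds for any one coefficient. When (3.8) has a single root, that root is the limiting information. For $N(0,\sigma^2)$ errors it is $(1-\kappa)/\sigma^2$. Bean et al. (2013) found (3.8) as the equation for the best convex M-estimator when the error density is known and log-concave.

*Proof.* Define $D_p$ as in Section 2, now averaging over $X$ and counting zero when $X_p$ is rank deficient. Apply Theorem 2.1 given $X$ to the longest linearly independent initial segment of columns, completed to a basis. This gives $\sum_pD_p\le R_n$.

Let $G_n$ consist of those $p$ with $2\le p\le\bar\kappa n$ for which

$$D_p\le(R_n/n)^{1/2},\qquad\bar J_{n,p-1}-\bar J_{n,p}\le n^{-1/2},\qquad\bar J_{n-1,p-2}-\bar J_{n-1,p+1}\le n^{-1/2}.$$

At most $1+(nR_n)^{1/2}+4I\sqrt n=o(n)$ integers are omitted. For $p\in G_n$, Pinsker's inequality and exchangeability give $\mathsf E\,d_{TV}(\pi_{p,1},\pi^*_{p,1})\to0$.

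The normal approximation of Theorem 3.1 therefore holds for $\pi_{p,1}$. Its centre is within $o_P(n^{-1/2})$ of the median, which proves (i). Part (ii) is Theorem 3.2 or, when $\kappa=0$, Corollary 3.1. □

The exceptional dimensions depend on the prior and cannot be removed. The proof of the next theorem is in the appendix.

**Theorem 4.2.** *Assume (A), let $f_0$ be standard normal, and let $p_n=o(n)$ be any sequence of positive integers. There is a prior on symmetric densities satisfying (1.1) for which $d_{TV}(\pi_{p_n,1},\pi^*_{p_n,1})\to1$ in probability along a subsequence.*

## 5. Location parameter problem

Let $Y_i=\theta_0+\epsilon_i$, where $f_0$ is symmetric and Π is supported by symmetric densities. Put $s_1=(1,\dots,1)^T$. Independently of the data, draw $s_2,\dots,s_{\lfloor n/2\rfloor}$ uniformly from $\{-1,1\}^n$, conditionally on all these columns being linearly independent. We use the models (1.2) and the notation of Section 2, with $\beta_1=\theta$.

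**Lemma 5.1.** *The posteriors and oracle posteriors in the models (1.2) have the same joint law as in a regression whose $\lfloor n/2\rfloor$ columns all consist of independent random signs, conditioned on full rank.*

*Proof.* Multiply the $i$th equation by a further independent random sign $\sigma_i$. The posteriors do not change, because $q$ and $q^*$ are even in each coordinate. The matrix $(\sigma_is_{ij})$ has the stated law. By symmetry of $f_0$, the errors $\sigma_i\epsilon_i$ are independent with density $f_0$ and are independent of this matrix. □

The columns of the new design are exchangeable. The conditioning event has probability tending to one, so the limit theorems of Sections 3 and 4 apply. In particular, Theorem 4.2 applies to (1.2), including the case $p_n=1$.

**Theorem 5.1.** *Let $R_n<\infty$, and draw $p$ uniformly from $\{1,\dots,k\}$, independently of everything else, where $k\le n/2$. The coverage of an equal-tailed credible interval for θ differs from its nominal level by at most $(R_n/(2k))^{1/2}$. Under (1.1), this bound tends to zero for $k=\lfloor n/2\rfloor$.*

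*Proof.* By Lemma 5.1, the coverage for θ in the $p$th model equals that for $\beta_p$. Apply Corollary 2.1 given the design. Then average over $p$, using Jensen's inequality and (2.1). □

For efficiency we need a dimension that is $o(n)$ and not exceptional. The data can locate one, because the true values of the added coefficients are known. Artificial covariates were used for tuning in a similar spirit by Wu, Boos and Stefanski (2007).

Let $g_{p,j}(t)=n^{-1/2}\pi_{p,j}(t/\sqrt n)$ be the posterior density of $\sqrt n\beta_j$. For a density $g$ define

$$\ell(g)=\frac1{1+g(0)}+\int\Big\{\log(1+g)-\frac g{1+g}\Big\}.\tag{5.1}$$

This is a proper scoring rule evaluated at the outcome 0, and $0\le\ell\le2$. Put $m=\lceil(\log n)^2\rceil$ and, for $n\ge4m$, let

$$\hat p=\text{the smallest minimizer, over }2m\le p\le n/2,\text{ of }\sum_{j=m+1}^{2m}\ell(g_{p,j}).\tag{5.2}$$

**Theorem 5.2.** *Let Π be any prior on symmetric densities, and let $f_0$ be a symmetric density satisfying (1.1) and (B). Then, for every $\theta_0$,*

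$$d_{TV}\Big(\pi_{\hat p,1},\ N\Big(\theta_0+\frac1{nI}\sum_{i=1}^n\psi(Y_i-\theta_0),\ \frac1{nI}\Big)\Big)\to0\quad\text{in probability}.$$

*Consequently, the posterior median is asymptotically efficient, and equal-tailed credible intervals have asymptotically exact coverage.*

*Proof.* Translating the data does not change $\hat p$, so take $\theta_0=0$. Let ν be the normal density with mean $\sum_i\psi(\epsilon_i)/(I\sqrt n)$ and variance $1/I$. Since ψ is odd, this is the normal law of Corollary 3.1 after the transformation in Lemma 5.1. We must show that $\|g_{\hat p,1}-\nu\|_1=o_P(1)$.

*Step 1. A good dimension exists.* As $R_n=o(n)$, there are integers $k_n=o(n)$ with $k_n/(R_n+m)\to\infty$. By Theorem 2.1 and exchangeability, some nonrandom $p_n\in(k_n,2k_n]$ satisfies

$$\mathsf EK(\pi^*_{p_n,1},\pi_{p_n,1})\le R_n/k_n\to0.$$

For large $n$ it is a candidate in (5.2). Pinsker's inequality and Corollary 3.1 give

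$$\mathsf E\|g_{p_n,1}-\nu\|_1\to0.\tag{5.3}$$

*Step 2. The selected dimension scores as well.* Write $\ell_{p,j}=\ell(g_{p,j})$. By Lemma 5.1, the vectors $(\ell_{p,j})_{2m\le p\le n/2}$, for $j=1,\dots,2m$, are exchangeable. The index $\hat p$ is a function of the last $m$ of them. Hence

$$\mathsf E\ell_{\hat p,1}=\mathsf E\frac1m\sum_{j=1}^m\ell_{\hat p,j}\le\mathsf E\ell_{p_n,1}+\mathsf E\max_p\frac1m\sum_{j=1}^m(\ell_{p,j}-\ell_{p,m+j}).$$

Exchangeability allows us to multiply the differences by independent random signs indexed by $j$. The differences lie in $[-2,2]$ and there are at most $n$ candidates. The maximal inequality for subgaussian variables gives

$$\mathsf E\ell_{\hat p,1}\le\mathsf E\ell_{p_n,1}+2(2\log n/m)^{1/2}.\tag{5.4}$$

*Step 3. A good score implies closeness.* For densities $g$ and $u$, put

$$S(g,u)=\int\Big\{\frac{u-g}{1+g}+\log(1+g)\Big\}.$$

Let $g$ be either $g_{\hat p,1}$ or $g_{p_n,1}$. Both move with the data under translation. Apply (2.2) in the model with $p=1$, conditionally on the signs. This gives $\mathsf E\ell(g)=\mathsf ES(g,g^*)$, where $g^*$ is the oracle density of $\sqrt n\theta$ in that model.

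Now $|S(g,g^*)-S(g,\nu)|\le\|g^*-\nu\|_1$, whose expectation tends to zero by Corollary 3.1. Thus

$$\mathsf E\ell(g)=\int\log(1+\nu)+\mathsf EB(g)+o(1),$$

where the integral is a constant and

$$B(g)=\int(z-1-\log z),\qquad z=\frac{1+\nu}{1+g}.$$

Since $0\le z-1-\log z\le(z-1)^2/z\le|\nu-g|$, relation (5.3) gives $\mathsf EB(g_{p_n,1})\to0$. By (5.4), $\mathsf EB(g_{\hat p,1})\to0$ as well.

On $\{g<\nu\}$ we have $z-1-\log z\ge c(\nu-g)^2$, with $c>0$ depending only on $I$. For every $H$, the Cauchy-Schwarz inequality then gives

$$\tfrac12\|g-\nu\|_1=\int(\nu-g)^+\le(2HB(g)/c)^{1/2}+P\{|N(0,1/I)|>H\}.$$

Take $g=g_{\hat p,1}$, let $n\to\infty$, and then let $H\to\infty$. □

**Remark 5.1.** Consider a symmetrized Polya tree with a positive continuous symmetric base density α and parameter $r_l$ at level $l$. Theorem 3.1 and Lemma 4.1 of Ghosal, Ghosh and Ramamoorthi (1999) give (1.1) when $\sum r_l^{-1/2}<\infty$ and $K(f_0,\alpha)<\infty$. A compactly supported $C^2$ density has $K(f_0,\alpha)<\infty$, and it satisfies (B) because $f_0'^2\le2\|f_0''\|_\infty f_0$. Theorem 5.2 therefore covers the Diaconis-Freedman density with the Cauchy base measure.

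**Remark 5.2.** After $\hat p$ has been computed, the flat prior on θ may be replaced by a bounded density that is continuous and positive at $\theta_0$. This only reweights $\pi_{\hat p,1}$, which concentrates at $\theta_0$. The conclusion of Theorem 5.2 is unchanged.

## Appendix

We use Theorem 1.1 and Proposition 2.3 of Rudelson and Vershynin (2009) in the following form. Let an $N\times p$ matrix have entries as in (A), with $p\le\lambda N$ and $\lambda<1$. Then all its singular values lie in $[c_1\sqrt N,C_1\sqrt N]$ with probability at least $1-3e^{-c_2N}$. The positive constants depend only on λ and the law of the entries.

Take a union bound over the ways of deleting $\lfloor\delta n\rfloor$ rows, with $\delta>0$ small enough. With probability tending to one, uniformly in $p\le\bar\kappa n$,

$$\|X_p\|\le C\sqrt n,\qquad\sum_{i\in S}(X_pb)_i^2\ge cn\|b\|^2\quad\text{for all }b\text{ and all }|S|\ge(1-\delta)n.\tag{A.1}$$

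*Proof of Lemma 3.1.* Let ρ be Huber's function, with $\rho'(u)=\max(-H,\min(u,H))$. Let $T$ minimize $F(b)=\sum_i\rho(Y_i-(X_pb)_i)$. Among the minimizers take the one nearest the least squares estimator, so that $T$ is equivariant.

Put $r_0=H\sqrt\delta/(4C)$. Since $\mathsf E\rho'(\epsilon_1)^2=o(H^2)$ as $H\to\infty$, we can fix $H$ so that

$$P(|\epsilon_1|\ge H/2)<\delta/2,\qquad\mathsf E\rho'(\epsilon_1)^2<(cr_0/C)^2.$$

Let $A_n$ be the event that (A.1) and the sample versions of these two inequalities hold.

On $A_n$, if $\|b\|\le r_0$, at most $\delta n/4$ coordinates of $X_pb$ have modulus $H/2$ or more. So at least $(1-\delta)n$ residuals lie in $(-H,H)$. By (A.1), $F$ is $cn$-strongly convex on this ball. Also $\|\nabla F(0)\|<cnr_0$. The ball therefore contains $T$, and it contains the minimizer $T^{(j)}$ of $F$ on $\{b_j=0\}$.

Only the $j$th coordinate of $\nabla F(T^{(j)})$ can be nonzero. Strong convexity gives, on $A_n$,

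$$|T_j|\le\|T-T^{(j)}\|\le|x_j\cdot u|/(cn),\qquad u_i=\rho'(\epsilon_i-(X_pT^{(j)})_i).$$

We may define $T^{(j)}$ everywhere without using $x_j$. Then $u$ is independent of $x_j$ and has entries bounded by $H$, so $\mathsf E(x_j\cdot u)^4=O(n^2)$. □

*Proof of Lemma 3.2.* Let $\chi(s)$ be the characteristic function of the conditional law. Integrating over $x$ alone, the Lindeberg theorem gives

$$\mathsf E_xe^{is\cdot x^T\xi}=e^{-v|s|^2/2}+o_P(1),\qquad\mathsf E_xe^{is\cdot x^T(\xi-\tilde\xi)}=e^{-v|s|^2}+o_P(1).$$

Expanding the square shows that $\mathsf E|\chi(s)-e^{-v|s|^2/2}|^2\to0$ for each $s$. By Fourier inversion, the integrals of any smooth compactly supported function under the two laws differ by $o_P(1)$. Tightness of $v$ completes the proof. □

*Proof of Theorem 4.2.* Let φ be the standard normal density and $p=p_n$. Put

$$Q_n(f)=\frac{\int\prod_if(Y_i-(X_pb)_i)\,db}{\int\prod_i\phi(Y_i-(X_pb)_i)\,db}.$$

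This is the likelihood ratio for $Y$ modulo $V_p$, so its conditional mean given $X$ is one. We use densities $f=(1-w)\phi+wg$, where $0<w<1$ and $g$ is symmetric, compactly supported and of variance less than one.

*Step 1.* Each fixed such $f$ has variance $\sigma^2<1$. Consider the event that the residual sum of squares exceeds $n(1+\sigma^2)/2$. Its probability tends to one under φ, because $p=o(n)$. Under $f$ its probability is at most $e^{-2c(f)n}$ for some $c(f)>0$, by Chernoff's bound for $\|\epsilon\|^2$. Markov's inequality gives

$$P\{Q_n(f)\le e^{-c(f)n}\}\to1.\tag{A.2}$$

*Step 2.* Fix $w$ and $\eta>0$. We claim that for every large $n$ there is a $g$ such that, with probability at least $1-\eta$,

(a) $Q_n(f)\ge(1-w)^n/2$, and

(b) the posterior of $\beta_1$ computed with error density $f$ is at distance at least $1-\eta$ from the oracle posterior.

Put $\lambda=w/(1-w)$. Expanding the product gives

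$$Q_n(f)=(1-w)^n\sum_S\lambda^{|S|}Q_S,\qquad Q_S=\mathsf E\Big[\prod_{i\in S}\frac{g(\epsilon_i)}{\phi(\epsilon_i)}\,\Big|\,\mathcal G_p\Big],\qquad\mathsf E(Q_S\mid X)=1.$$

The posterior computed with $f$ is correspondingly a mixture over subsets $S$ of rows, with weights proportional to $\lambda^{|S|}Q_S$.

Let $N_s$ be the number of sets of $s$ linearly independent rows. On (A.1), each such set with $s<p$ can be extended in at least $\delta n$ ways. Thus $(s+1)N_{s+1}\ge\delta nN_s$. Since $p=o(n)$, for large $n$ we have

$$N_p\lambda^p\ge1,\qquad\sum_{s<p}N_s\lambda^s=o(N_p\lambda^p).$$

By Markov's inequality, the independent sets of size less than $p$ have total weight $o_P(N_p\lambda^p)$, uniformly in $g$.

Now fix a large $n$. If $S$ consists of $p$ independent rows, then $\epsilon_S$ has a continuous conditional density $h_S$ given $\mathcal G_p$, and $Q_S=\int(h_S/\phi^{\otimes p})\,g^{\otimes p}$. Choose a symmetric law $G$ with finite support $E$ and variance less than one, weakly close to φ. By the portmanteau theorem we can arrange that, with probability as near one as desired, $\int(h_S/\phi^{\otimes p})\,dG^{\otimes p}>1/2$ for all these $S$.

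Let $g$ be $G$ convolved with the uniform law on $[-\zeta,\zeta]$, and let $\zeta\downarrow0$. The bounds $Q_S>1/2$ then hold eventually. The components indexed by these $S$ are supported on sets shrinking to a finite set, so the oracle probability of their projections on $\beta_1$ tends to zero.

If the rows in $S$ are dependent, some $v\ne0$ supported on $S$ has $v^TX_p=0$. Then $v\cdot(Y-X_pb)=v\cdot Y$ for all $b$. Almost surely this number lies outside the finite set $\{v\cdot a:a\in E^S\}$, so $Q_S=0$ for small ζ. A sufficiently small nonrandom ζ therefore gives (a) and (b).

*Step 3.* We construct weights $a_j$, numbers $w_j$, sample sizes $n_j$ and densities $f_j$ recursively. Put $a_1=1$, and for $j\ge2$ put $a_j=a_{j-1}(1-w_{j-1})^{n_{j-1}}/j$. Choose $0<w_j\le1/(j+1)$ with $-\log(1-w_j)<c(f_l)$ for all $l<j$.

By (A.2), we can take $n_j>n_{j-1}$ so large that Step 2 applies with $w=w_j$ and $\eta=1/j$, and so that

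$$\sum_{l<j}a_lQ_{n_j}(f_l)\le a_j(1-w_j)^{n_j}/j$$

with probability at least $1-1/j$. Let $f_j$ be the density supplied by Step 2. The later terms $\sum_{l>j}a_lQ_{n_j}(f_l)$ have mean at most $2a_j(1-w_j)^{n_j}/(j+1)$.

Let Π give mass proportional to $a_j$ to $f_j$. By (a), the posterior probability of $f_j$ at sample size $n_j$ tends to one in probability. Property (b) then gives the asserted divergence. Finally, $K(\phi,f_j)\le-\log(1-w_j)\to0$, so (1.1) holds. □
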